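# A Short Proof of the Semantical Guarantees of MLP-based Argumentation Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

Potyka showed that the update rule of a multilayer perceptron, read as a semantics for quantitative argumentation frameworks, has fourteen desirable properties. We give a short, self-contained proof that treats the discrete and the continuous semantics together. On the log-odds scale, a final strength is the base score plus support minus attack. Ten properties can be read off this identity, one follows from the estimate behind it, and three follow from uniqueness of trajectories. As in the original, frameworks are finite and may be cyclic, edge weights are $\pm1$, and final strengths are assumed to exist. The original statement needs two qualifications. Weakening and Strengthening require base scores strictly between $0$ and $1$, as is known. Almost Open-Mindedness has to be read as a bound on accumulation points, because adding arguments can destroy discrete convergence.

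## 1 Introduction

In this paper, we simplify the proof that multilayer perceptrons (MLPs) behave well as quantitative bipolar argumentation frameworks (QBAFs). QBAFs evaluate an argument by adjusting a base score according to its attackers and supporters. Potyka (2021) introduced a discrete and a continuous semantics in which this adjustment is made by a logistic neuron. His main result, Theorem 3 of that paper, says that for edge weights $\pm1$ and existing final strengths, both semantics satisfy fourteen properties from (Amgoud and Ben-Naim 2017; Potyka 2018; Potyka 2019b).

The original proof checks the properties one at a time, mostly against the closed form of the update function. It obtains the fixed-point equation of the continuous semantics from the theory of basic modular semantics (Potyka 2019a). Our proof needs one estimate: if the updates of an argument stay in an interval, its strength approaches that interval. This gives a linear identity between log-odds, and nine of the properties then become a single sign test. The only external result used for the main theorem is the Picard–Lindelöf theorem.

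Sections 2 and 3 fix notation for QBAFs and logistic neurons. Section 4 states the identity, recovers the original convergence guarantees, and presents the main theorem. There we also list every difference from the printed statement, which fails at some extreme base scores and presupposes limits that need not exist. Section 5 compares our proof with earlier ones. All proofs are in the appendix.

## 2 QBAF Basics

**Definition 1 (Edge-weighted QBAF).** An edge-weighted QBAF $Q=(\mathcal A,E,\beta,w)$ consists of a finite set $\mathcal A$ of arguments, edges $E\subseteq\mathcal A\times\mathcal A$, base scores $\beta:\mathcal A\to[0,1]$ and weights $w:E\to\mathbb R$.

If $(b,a)\in E$, then $b$ is a *parent* of $a$. The parents with negative weight form the set $\mathrm{Att}(a)$ of attackers, and those with positive weight form the set $\mathrm{Sup}(a)$ of supporters. We call $a$ *extreme* if $\beta(a)\in\{0,1\}$. An *isomorphism* of QBAFs is a bijection between their arguments that preserves edges, non-edges, weights and base scores.

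An *interpretation* $\sigma$ assigns to each argument a strength in $[0,1]$ or the symbol $\bot$. It is *fully defined* if $\bot$ does not occur.

## 3 MLP Basics

A logistic neuron adds a bias to a weighted sum of its inputs and applies $\varphi(z)=1/(1+e^{-z})$. The inverse of $\varphi$ is the *log-odds* function
$$\ell(q)=\ln\frac{q}{1-q},\qquad 0<q<1 .$$
We use three elementary facts: $\ell$ is strictly increasing, $\ell(1-q)=-\ell(q)$, and $0<\varphi'=\varphi(1-\varphi)\le\frac14$.

## 4 MLP-based Semantics for QBAFs

Each argument $a$ is treated as a neuron with bias $\ell(\beta(a))$. For $s\in\mathbb R^{\mathcal A}$, let
$$\alpha_a(s)=\sum_{(b,a)\in E}w(b,a)\,s_b,\qquad u_a(s)=\varphi\big(\ell(\beta(a))+\alpha_a(s)\big).$$
For extreme $a$, we put $u_a(s)=\beta(a)$, which agrees with the infinite biases in (Potyka 2021). The bound on $\varphi'$ gives
$$|u_a(s)-u_a(s')|\le\tfrac14\sum_{(b,a)\in E}|w(b,a)|\,|s_b-s'_b|. \tag{1}$$

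**Definition 2 (MLP-based semantics).** The *trajectory* $f$ of $Q$ starts at $f(0)=\beta$ and obeys

- $f(t+1)=u(f(t))$ for $t\in\mathbb N$ under the discrete semantics,
- $\frac{\mathrm d}{\mathrm dt}f(t)=u(f(t))-f(t)$ for real $t\ge0$ under the continuous semantics.

In both cases, $\sigma(a)=\lim_{t\to\infty}f_a(t)$ if this limit exists, and $\sigma(a)=\bot$ otherwise.

The Picard–Lindelöf theorem states that a globally Lipschitz vector field on $\mathbb R^n$ has exactly one solution on $[0,\infty)$ for each initial value (see Teschl 2012, Chapter 2). By (1), the continuous trajectory therefore exists and is unique.

**Proposition 1.** *The following hold for every edge-weighted QBAF under either semantics.*

1. *The trajectory stays in $[0,1]^{\mathcal A}$, and $f_a$ is constant if $a$ is extreme.*
2. *If $\sigma$ is defined on all parents of $a$, then $\sigma(a)$ is defined and equals $u_a(\sigma)$. If, moreover, $a$ is not extreme, then $0<\sigma(a)<1$ and*
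$$\ell(\sigma(a))=\ell(\beta(a))+\alpha_a(\sigma). \tag{2}$$

*Proof.* See appendix. ∎

Intuitively, (2) treats the base score as a prior and each parent as an additive piece of evidence.

### 4.1 Convergence Guarantees

The main theorem does not depend on this subsection. We include it because, together with the preceding statements, it recovers Theorems 1 and 2 of (Potyka 2021).

**Theorem 1.** *In each of the following cases, the discrete and the continuous interpretation of $Q$ are fully defined and equal.*

1. *$Q$ is acyclic. Then $\sigma$ can be computed with $O(|\mathcal A|+|E|)$ arithmetic operations and evaluations of $\varphi$ and $\ell$.*
2. *Each argument has at most $P$ parents, all weights have absolute value at most $W$, and $0<WP<4$. Then, for $\epsilon>0$, the discrete trajectory satisfies $|f_a(n)-\sigma(a)|<\epsilon$ whenever $n>\log\epsilon/\log(WP/4)$.*

*Proof.* See appendix. ∎

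Convergence of the continuous trajectory is a conclusion here, whereas the original Theorem 2 assumes it.

### 4.2 Semantical Guarantees

For a set $X$ of arguments, let $X^+=\{x\in X\mid\sigma(x)>0\}$. We write $X\cong Y$ if there is a bijection $X\to Y$ that preserves strengths. The symbol $\uplus$ denotes disjoint union.

**Theorem 2 (Main theorem).** *Let $Q$ and $Q'$ be QBAFs with weights in $\{-1,1\}$. Fix the discrete or the continuous semantics, and assume that their interpretations $\sigma$ and $\sigma'$ are fully defined. Then the following properties hold.*

- **Anonymity:** If $\pi:Q\to Q'$ is an isomorphism, then $\sigma'\circ\pi=\sigma$.
- **Independence:** If $Q$ and $Q'$ share no arguments, then the interpretation of their union is fully defined and extends both $\sigma$ and $\sigma'$.
- **Directionality:** If $Q$ arises from $Q'$ by adding an edge $(a,b)$, and $c$ is not reachable from $b$ in $Q$, then $\sigma(c)=\sigma'(c)$.
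- **Equivalence:** If $\beta(a)=\beta(b)$, $\mathrm{Att}(a)\cong\mathrm{Att}(b)$ and $\mathrm{Sup}(a)\cong\mathrm{Sup}(b)$, then $\sigma(a)=\sigma(b)$.
- **Stability:** If $a$ has no parents, then $\sigma(a)=\beta(a)$.
- **Neutrality:** If $\beta(a)=\beta(b)$, $\mathrm{Att}(a)^+=\mathrm{Att}(b)^+$ and $\mathrm{Sup}(a)^+=\mathrm{Sup}(b)^+$, then $\sigma(a)=\sigma(b)$.
- **Monotony:** If $0<\beta(a)=\beta(b)<1$, $\mathrm{Att}(a)\subseteq\mathrm{Att}(b)$ and $\mathrm{Sup}(a)\supseteq\mathrm{Sup}(b)$, then $\sigma(a)\ge\sigma(b)$. The inequality is strict if $\mathrm{Att}(a)^+\ne\mathrm{Att}(b)^+$ or $\mathrm{Sup}(a)^+\ne\mathrm{Sup}(b)^+$.
- **Reinforcement:** Let $0<\beta(a)=\beta(b)<1$, and let $\mathrm{Att}(a)=C\uplus\{x\}$, $\mathrm{Att}(b)=C\uplus\{y\}$, $\mathrm{Sup}(a)=C'\uplus\{x'\}$, $\mathrm{Sup}(b)=C'\uplus\{y'\}$. If $\sigma(x)\le\sigma(y)$ and $\sigma(x')\ge\sigma(y')$, then $\sigma(a)\ge\sigma(b)$, strictly so if one of the two assumed inequalities is strict. Either of the pairs $x,y$ and $x',y'$ may be absent.
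- **Resilience:** If $0<\beta(a)<1$, then $0<\sigma(a)<1$.
- **Franklin:** If $\beta(a)=\beta(b)$, $\mathrm{Att}(a)=\mathrm{Att}(b)\uplus\{x\}$, $\mathrm{Sup}(a)=\mathrm{Sup}(b)\uplus\{y\}$ and $\sigma(x)=\sigma(y)$, then $\sigma(a)=\sigma(b)$.
- **Weakening:** Let $0<\beta(a)<1$, and let $g:\mathrm{Sup}(a)\to\mathrm{Att}(a)$ be injective with $\sigma(x)\le\sigma(g(x))$ for all $x$. If one of these inequalities is strict, or $g$ misses an element of $\mathrm{Att}(a)^+$, then $\sigma(a)<\beta(a)$.
- **Strengthening:** The assumptions of Weakening, with $\mathrm{Att}$ and $\mathrm{Sup}$ exchanged, imply $\sigma(a)>\beta(a)$.
- **Duality:** If $\beta(a)+\beta(b)=1$, $\mathrm{Att}(a)\cong\mathrm{Sup}(b)$ and $\mathrm{Sup}(a)\cong\mathrm{Att}(b)$, then $\sigma(a)-\beta(a)=\beta(b)-\sigma(b)$.
- **Almost Open-Mindedness:** Let $0<\beta(a)<1$ and $\epsilon>0$. For $p=\pm1$, form $Q_k^p$ from $Q$ by adding $k$ arguments with base score $1$, each with an edge of weight $p$ to $a$. For all sufficiently large $k$, every accumulation point of $f_a(t)$ as $t\to\infty$ is below $\epsilon$ in $Q_k^{-1}$ and above $1-\epsilon$ in $Q_k^{1}$. In particular, these bounds hold for the strength of $a$ whenever it is defined.

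*Proof.* See appendix. ∎

This is Theorem 3 of (Potyka 2021), whose proof also assumes fully defined interpretations. Our Neutrality allows any number of parents of strength $0$, and we drop a redundant side condition from the strict parts of Monotony and Reinforcement.

We have also made four intended readings explicit:

- In Directionality, $b$ counts as reachable from itself.
- In Reinforcement, the exchanged arguments are actual parents.
- In Franklin, the added parents are new.
- In Almost Open-Mindedness, $p$ is the weight of the new edges. The original prints it as a base score, but its proof uses base score $1$.

Two further differences are substantive. First, the original allows $\beta(a)=1$ in Weakening and $\beta(a)=0$ in Strengthening. Every such instance is false, since extreme arguments never move. This correction is known (Potyka and Booth 2024; Alfano et al. 2026, Theorem 1).

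Second, the original speaks of the strength of $a$ in $Q_k^p$ without asking whether it exists. Our formulation covers all cases in which it does. Existence cannot be added to the conclusion:

**Proposition 2.** *There is a QBAF $Q$ with weights $\pm1$ and all base scores $\frac12$, and an argument $a$, such that under the discrete semantics $Q$ has a fully defined interpretation, but the strength of $a$ in $Q_k^p$ is undefined for all $k\ge2$ and $p=\pm1$.*

*Proof.* See appendix. ∎

## 5 Conclusions and Related Work

The fourteen properties have three sources. Trajectories are determined by ancestors, strengths follow their updates, and final log-odds are linear in the parents' strengths.

Compared with (Potyka 2021), we need neither the theory of basic modular semantics nor separate fixed-point results for the two semantics. Nine verifications become one sign test, and the calculation with fractions for Duality becomes $\ell(1-q)=-\ell(q)$. The proof also closes a gap. The original argument for Almost Open-Mindedness assumes that the new arguments leave the parents of $a$ unaffected, which can fail when $a$ lies on a cycle. We only use that these parents stay in $[0,1]$.

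Deriving many properties from a few is an established idea. Baroni, Rago and Toni (2018) reduce groups of properties to balance and monotonicity. Mossakowski and Neuhaus (2018) and Potyka and Booth (2024) derive semantical properties from conditions on aggregation and influence functions, and obtain Independence and Directionality for modular semantics in general. Our locality step is the same observation. These approaches cover many more semantics than ours, but they need two layers of proof. One derives the properties from a list of conditions, and the other verifies the conditions (see the summary in Yin et al. 2025, Section 4). For the MLP-based semantics, identity (2) makes the intermediate conditions unnecessary.

Our tools are classical. Log-odds linearize the logistic model (Berkson 1944), and Potyka (2021) already uses them to translate base scores into biases. Lemma 1 below is the variation-of-constants formula. The discrete part of Theorem 1 follows the argument of (Potyka 2019a), and the oscillating clique in Proposition 2 adapts the divergence examples of Mossakowski and Neuhaus (2018). What we contribute is the organization of the proof, the treatment of Almost Open-Mindedness on cycles, and the example in Proposition 2.

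## Appendix

**Lemma 1.** *Let $I$ be a compact interval, and suppose that $u_a(f(t))\in I$ for all $t\ge t_0$. Under either semantics,*
$$\operatorname{dist}(f_a(t),I)\le e^{t_0-t}\operatorname{dist}(f_a(t_0),I)\qquad\text{for all }t\ge t_0 .$$
*In particular, all accumulation points of $f_a(t)$ as $t\to\infty$ lie in $I$.*

*Proof.* Let $t>t_0$. In the discrete case, $f_a(t)=u_a(f(t-1))\in I$. In the continuous case, integrating $(e^tf_a)'=e^tu_a(f)$ gives
$$f_a(t)=e^{t_0-t}f_a(t_0)+(1-e^{t_0-t})\,v,$$
where $v$ is the mean of $u_a(f(r))$ over $r\in[t_0,t]$ with weight $e^r$. Since $v\in I$ and the distance to $I$ is a convex function, the claim follows. ∎

### Proof of Proposition 1

For item 1, apply Lemma 1 with $t_0=0$ and $I=[0,1]$, or $I=\{\beta(a)\}$ if $a$ is extreme.

For item 2, $u_a$ is continuous and depends only on the parents of $a$, so $u_a(f(t))\to c:=u_a(\sigma)$. Lemma 1 with $I=[c-\epsilon,c+\epsilon]$, for arbitrary $\epsilon>0$, gives $\sigma(a)=c$. If $a$ is not extreme, then $c$ is a value of $\varphi$ and lies in $(0,1)$. Applying $\ell$ gives (2). ∎

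### Proof of Theorem 1

If $Q$ is acyclic, apply Proposition 1 along a topological order. Both interpretations are then given by the same recursion $\sigma(a)=u_a(\sigma)$. Finding the order and evaluating the recursion take linearly many operations.

In the second case, let $\lambda=WP/4<1$. By (1), $u$ is $\lambda$-Lipschitz in the maximum norm. Banach's theorem, that a contraction of a nonempty complete metric space has a unique fixed point, gives $s^*=u(s^*)\in[0,1]^{\mathcal A}$. The discrete trajectory satisfies $\|f(n)-s^*\|\le\lambda^n$, which gives convergence and the stated rate.

For the continuous trajectory, let $R=\limsup_{t\to\infty}\|f(t)-s^*\|\le1$. For any $r>R$, we eventually have $|u_a(f(t))-s_a^*|\le\lambda r$ for all $a$, so $R\le\lambda r$ by Lemma 1. Hence $R\le\lambda R$, and $R=0$. ∎

### Proof of Theorem 2

**Locality.** Suppose that a set $B$ of arguments contains the parents of all its members. Then the equations for $(f_b)_{b\in B}$ involve only the sub-QBAF induced on $B$, and they have a unique solution. So this sub-QBAF determines the trajectory on $B$, regardless of how its arguments are named.

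Taking $B=\mathcal A$ gives Anonymity. Taking either part of the union gives Independence. For Directionality, let $B$ be the set of arguments from which $c$ is reachable in $Q$. It is closed under parents in both QBAFs and omits $b$, so both induce the same sub-QBAF on it.

**Bounds.** Resilience is part of Proposition 1. For Almost Open-Mindedness, let $a$ have $d$ parents in $Q$, and put $\theta=\ell(\beta(a))$. In $Q_k^p$, the new arguments stay at $1$ and all others stay in $[0,1]$. Hence, at all times,
$$u_a(f(t))\in\big[\varphi(\theta+pk-d),\ \varphi(\theta+pk+d)\big].$$
By Lemma 1, this interval contains all accumulation points of $f_a$. As $k\to\infty$, both endpoints tend to $0$ if $p=-1$ and to $1$ if $p=1$.

**Comparisons.** Nine properties remain. Those that admit an extreme $a$ assert equalities, and their assumptions make $b$ extreme too, if it occurs. They hold in that case because extreme arguments keep their base scores. So assume that $a$ and $b$ are not extreme.

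Write $[X]=\sum_{x\in X}\sigma(x)$ and $m(a)=[\mathrm{Sup}(a)]-[\mathrm{Att}(a)]$. Each property compares $\sigma(a)$ with a number $q\in(0,1)$, and $\sigma(a)-q$ has the sign of $D=\ell(\sigma(a))-\ell(q)$. By (2), the base scores cancel:
$$D=\begin{cases} m(a) & \text{for } q=\beta(a),\\ m(a)-m(b) & \text{for } q=\sigma(b),\text{ if }\beta(b)=\beta(a),\\ m(a)+m(b) & \text{for } q=1-\sigma(b),\text{ if }\beta(b)=1-\beta(a).\end{cases}$$
Substituting the assumptions gives the following table.

| Property | $q$ | $D$ |
|---|---|---|
| Stability | $\beta(a)$ | $0$ |
| Strengthening | $\beta(a)$ | $\sum_x\big(\sigma(g(x))-\sigma(x)\big)+[\mathrm{Sup}(a)\setminus\operatorname{im}g]$ |
| Weakening | $\beta(a)$ | $-\Big(\sum_x\big(\sigma(g(x))-\sigma(x)\big)+[\mathrm{Att}(a)\setminus\operatorname{im}g]\Big)$ |
| Equivalence, Neutrality | $\sigma(b)$ | $0$ |
| Franklin | $\sigma(b)$ | $\sigma(y)-\sigma(x)=0$ |
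| Monotony | $\sigma(b)$ | $[\mathrm{Att}(b)\setminus\mathrm{Att}(a)]+[\mathrm{Sup}(a)\setminus\mathrm{Sup}(b)]$ |
| Reinforcement | $\sigma(b)$ | $\big(\sigma(y)-\sigma(x)\big)+\big(\sigma(x')-\sigma(y')\big)$ |
| Duality | $1-\sigma(b)$ | $0$ |

The sums run over the domain of $g$, and an absent pair in Reinforcement contributes no term. Apart from the leading minus sign in Weakening, all summands are nonnegative, and each strictness assumption says that one of them is positive. So $D$ has the claimed sign in every row. For Duality, $\sigma(a)=1-\sigma(b)$ is the claim because $\beta(a)+\beta(b)=1$. ∎

### Proof of Proposition 2

Take arguments $a,c_1,\dots,c_{10},d_1,\dots,d_9$, all with base score $\frac12$. Each $c_i$ is attacked by all ten $c_j$ and supported by $a$ and all nine $d_j$. The argument $a$ is supported by $c_1$ and attacked by $d_1$. Every argument has as many attackers as supporters, so the trajectory of $Q$ is constant.

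In $Q_k^p$, the $d_j$ stay at $\frac12$, and all $c_i$ have a common value $\frac12+\eta_t$. Write $f_a(t)=\frac12+\xi_t$, and let $\psi=\varphi-\frac12$, which is odd and increasing. Then $\xi_0=\eta_0=0$ and
$$\xi_{t+1}=\psi(pk+\eta_t),\qquad \eta_{t+1}=\psi(\xi_t-10\eta_t).$$
For $k\ge2$, we get $\eta_1=0$ and $|\xi_1|\ge\psi(2)>0.38$. Thus $|\eta_2|>\psi(0.38)>0.09$.

Suppose that $|\eta_t|>0.09$. Since $|\xi_t|\le\frac12$, the number $\xi_t-10\eta_t$ has the opposite sign to $\eta_t$ and absolute value above $0.4$. So $\eta_{t+1}$ has the opposite sign to $\eta_t$, and $|\eta_{t+1}|>\psi(0.4)>0.09$.

By induction, for $t\ge2$ the values $f_a(t+1)=\varphi(pk+\eta_t)$ lie alternately above $\varphi(pk+0.09)$ and below $\varphi(pk-0.09)$. They do not converge. ∎
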